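# The Trimmed Lasso: Sharp Recovery Guarantees under a One-Sided Isometry Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amir, Basri and Nadler showed that successful optimization of a trimmed-lasso objective recovers an approximately $k$-sparse vector whenever the matrix has bounded columns and is bounded below on $2k$-sparse vectors. In their bound, the distance of the signal from sparsity is multiplied by $1+2K$, where the condition number $K$ is at least $\sqrt{2k}$. Under the same assumptions on the matrix, we reduce this coefficient to order $\min\{K,K^2/k\}$. For unit columns and a lower isometry constant $\delta<1$, it falls from order $\sqrt k$ to at most $8/(1-\delta)$, with no upper isometry bound. The new order is optimal among all decoders in the worst case, and the constant in our guarantee is asymptotically exact when $K=o(k)$. Exact best subset selection, in contrast, does lose the factor $\sqrt k$. We also give a tuning rule that does not use $K$, a guarantee for random noise, and the exact limit $\sqrt\delta/(1-\sqrt\delta)$ of the best $\ell_2/\ell_1$ recovery constant.

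## 1 Introduction

Consider estimating an approximately $k$-sparse vector $x_0\in\mathbb R^d$ from $y=Ax_0+e$, where the $n\times d$ matrix $A$ is known and the error $e$ is not. The classical estimator is best subset selection,

$$\min_x\ \|Ax-y\|_2\quad\text{s.t.}\quad \|x\|_0\le k. \tag{P0}$$

Its convex relaxations have guarantees under the restricted isometry property (RIP), with the sharp threshold $\delta_{2k}<1/\sqrt2$ both for basis pursuit [5] and for the lasso [19]. Identifiability needs much less, which motivates nonconvex penalties.

The *trimmed lasso* $\tau_k(x)$ is the sum of the $d-k$ smallest magnitudes of the entries of $x$ [3, 8]. It leads to the power-2 and power-1 objectives

$$F_\lambda(x)=\tfrac12\|Ax-y\|_2^2+\lambda\tau_k(x),\qquad F^1_\lambda(x)=\|Ax-y\|_2+\lambda\tau_k(x). \tag{1.1}$$

Recovery by such penalties has been studied under null space conditions and the two-sided RIP [6, 12], and under restricted strong convexity [18]. Amir, Basri and Nadler [1] assumed only that $A$, with columns $a_i$, satisfies

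$$\max_i\|a_i\|_2\le\lambda_b,\qquad \|Az\|_2\ge\alpha\|z\|_1\quad\text{for all $2k$-sparse }z. \tag{1.2}$$

Here $\alpha>0$ is their $\alpha_{2k}$. Put $K=\lambda_b/\alpha$. Their main result [1, Theorem 2.5], with the last term as derived in its proof, is that $F_\lambda(\hat x)\le F_\lambda(\Pi_k(x_0))$ implies

$$\|\Pi_k(\hat x)-x_0\|_1\le\frac2\alpha\|e\|_2+(1+2K)\tau_k(x_0)+\frac K{2\lambda}\big(\|e\|_2+\lambda_b\tau_k(x_0)\big)^2, \tag{1.3}$$

where $\Pi_k$ keeps the $k$ largest magnitudes. Averaging $\|Az\|_2^2$ over random signs on $2k$ coordinates shows that $K\ge\sqrt{2k}$. So, as its authors point out, (1.3) loses a factor $\sqrt k$ against the guarantees for basis pursuit, even for the best matrices.

In this work we remove this loss without adding any assumption on $A$. First, in Section 2 we show that if $\|e\|_2\le\eta$, then for a suitable $\lambda$ every $\hat x$ whose objective is at most that of $x_0$ satisfies

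$$\|\Pi_k(\hat x)-x_0\|_1\le\frac{2\eta}\alpha+2N\tau_k(x_0),\qquad N\le\min\Big\{1+K,\ \frac{2K^2}{2k-1}\Big\}. \tag{1.4}$$

The underlying inequality also implies (1.3). We then choose $\lambda$ from the data and treat random noise. Second, in Section 3 we prove matching lower bounds, show that (P0) does not satisfy (1.4), and determine the best recovery constant in the Euclidean norm.

The passage from a null space inequality of order $2k$ to a recovery bound is due to Cohen, Dahmen and DeVore [7]. Bourrier et al. [4] extended it to noisy data, and their ideal decoder specializes to minimizing $F^1_\lambda$. Under the two-sided RIP, these works and standard estimates already give a coefficient independent of $k$. Under (1.2), however, the largest restricted eigenvalue of $A^TA$ can be of order $k\lambda_b^2$, and that route again loses $\sqrt k$. Oliveira [13] and Lecué and Mendelson [10] replaced the upper RIP by column bounds, using Maurey's empirical method, at the cost of a lower sparsity level. From a hypothesis of order $2k$, [10, Theorem B] covers fewer than $k/2$ nonzeros. Our new ingredient is a sharp null space inequality with no loss in the sparsity level.

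**Notations and Definitions.** We assume $d\ge2k$ and write $b_1,\dots,b_d$ for the standard basis. The vector $x_S$ agrees with $x$ on $S$ and vanishes elsewhere. Ties in $\Pi_k$ are broken arbitrarily. A *decoder* is any map $\mathbb R^n\to\mathbb R^d$, which may depend on $A$ and $k$. We set

$$\operatorname{Err}(\hat x)=\max\{\|\hat x-x_0\|_1,\ \|\Pi_k(\hat x)-x_0\|_1\},$$

$$\psi(u)=\frac1{1-\sqrt{1-u}}=\frac{1+\sqrt{1-u}}u,\qquad 0<u\le1 .$$

## 2 Theory for the trimmed lasso

Throughout this section $A$ satisfies (1.2) and $y=Ax_0+e$. All proofs are in Appendix A.

### 2.1 The penalty threshold

Define

$$N=\min\Big\{1+K,\ \psi\Big(\frac{2k-1}{K^2}\Big)\Big\},\qquad \lambda_*=\alpha N. \tag{2.1}$$

Since $1/u\le\psi(u)\le2/u$, the constant $N\ge1$ is of order $\min\{K,K^2/k\}$. The next theorem extends (1.2) from sparse vectors to all vectors.

**Theorem 2.1.** *For every $h\in\mathbb R^d$,*

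$$\|Ah\|_2^2\ge\alpha^2\|h\|_1^2-\frac{\lambda_b^2}{2k-1}\Big(\|h\|_1^2-\|\Pi_{2k}(h)\|_1^2\Big), \tag{2.2}$$

$$\alpha\|h\|_1\le\|Ah\|_2+\lambda_*\tau_{2k}(h). \tag{2.3}$$

*Moreover, if a seminorm $\nu$ satisfies $\nu(z)\le\|Az\|_2$ for all $2k$-sparse $z$, then*

$$\nu(h)\le\|Ah\|_2+2\lambda_*\tau_{2k}(h). \tag{2.4}$$

The usual Maurey argument has an error term proportional to $\|h\|_1^2$ [10, Lemma 2.7]. The error term in (2.2) vanishes on $2k$-sparse vectors, so the inequality is informative for every $\alpha>0$.

### 2.2 Sparse recovery guarantees

Our main result is the following.

**Theorem 2.2.** *Every $\hat x\in\mathbb R^d$ satisfies*

$$\operatorname{Err}(\hat x)\le\frac1\alpha\Big(F^1_{\lambda_*}(\hat x)+F^1_{\lambda_*}(x_0)\Big). \tag{2.5}$$

*In particular, the following hold for every $\lambda>0$.*

1. *If $F_\lambda(\hat x)\le F_\lambda(x_0)$, then with $\eta=\lambda/\lambda_*$,*

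$$\operatorname{Err}(\hat x)\le2N\tau_k(x_0)+\frac1\alpha\Big(\|e\|_2+\frac{\|e\|_2^2}{2\eta}+\min\Big\{\frac\eta2,\ \sqrt{\|e\|_2^2+2\lambda\tau_k(x_0)}\Big\}\Big). \tag{2.6}$$

2. *If $F^1_\lambda(\hat x)\le F^1_\lambda(x_0)$, then*

$$\operatorname{Err}(\hat x)\le\Big(1+\max\Big\{1,\frac\lambda{\lambda_*}\Big\}\Big)N\tau_k(x_0)+\Big(1+\max\Big\{1,\frac{\lambda_*}\lambda\Big\}\Big)\frac{\|e\|_2}\alpha. \tag{2.7}$$

Taking $\lambda=\lambda_*\eta$ in part 1, or $\lambda=\lambda_*$ in part 2, gives (1.4). The second choice needs no knowledge of the noise.

We compare the objective of $\hat x$ with that of $x_0$, whereas [1] compares it with that of $\Pi_k(x_0)$. Global minimizers meet both criteria, and the two coincide for $k$-sparse $x_0$. Theorem 3.2 below shows that the change is necessary for (1.4).

To compare with (1.3) concretely, suppose that for some $\delta\in(0,1)$,

$$\max_i\|a_i\|_2\le1,\qquad\|Az\|_2^2\ge(1-\delta)\|z\|_2^2\quad\text{for all $2k$-sparse }z. \tag{2.8}$$

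Then (1.2) holds with $\lambda_b=1$ and $\alpha^2=(1-\delta)/(2k)$. The coefficient of $\tau_k(x_0)$ in (1.3) is $1+2\sqrt{2k/(1-\delta)}$. Ours satisfies

$$2N\le\frac8{1-\delta},\qquad \lim_{k\to\infty}2N=\frac2{1-\sqrt\delta},$$

and the noise coefficient $2/\alpha$ is unchanged. For fixed $\delta$, the threshold $\lambda_*$ is of order $1/\sqrt k$. The best power-1 bound in [1, Theorem 2.6, part 1] requires $\lambda\ge\lambda_b$. In that range, every least-squares fit on $k$ columns with $k$ nonzero coefficients is a local minimum [1, Theorem 2.4].

### 2.3 Choosing the penalty parameter

The constant $\alpha$ is usually unknown. The following rule, an instance of Lepski's method [11], uses only $k$ and $\lambda_b$. Let

$$\beta_j=\frac{2^{-j}\lambda_b}{\sqrt{2k}},\qquad\lambda_j=\frac{2\lambda_b^2}{(2k-1)\beta_j},\qquad j=0,\dots,J,$$

where $J=O(\log 2k)$ is the first index with $\lambda_J\ge2\lambda_b$. Optimize each $F^1_{\lambda_j}$ to obtain $\hat x_j$, and put $v_l=\max_{j\le l}F^1_{\lambda_j}(\hat x_j)$. Let $\hat\jmath$ be the smallest $j$ such that

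$$\|\hat x_j-\hat x_l\|_1\le2v_l/\beta_l\qquad\text{for all }j<l\le J. \tag{2.9}$$

**Theorem 2.3.** *If $F^1_{\lambda_j}(\hat x_j)\le F^1_{\lambda_j}(x_0)$ for all $j$, then*

$$\|\hat x_{\hat\jmath}-x_0\|_1\le\frac6\alpha\|e\|_2+21N\tau_k(x_0).$$

### 2.4 Random noise and the generalized soft-min

For random noise, a bound in terms of $\|e\|_2$ is wasteful. As in the analysis of (P0) in [14], let $\xi(e)=\max_{|S|=2k}\|P_Se\|_2$, where $P_S$ is the orthogonal projection onto the span of $\{a_i:i\in S\}$.

**Theorem 2.4.** *Let $\eta>0$ satisfy $\eta\ge\xi(e)$, and let $\lambda=4\lambda_*\eta$. If $F_\lambda(\hat x)\le F_\lambda(x_0)+\eta^2$, then*

$$\operatorname{Err}(\hat x)\le\frac{3\eta}\alpha+4N\tau_k(x_0).$$

*If $e\sim\mathcal N(0,\sigma^2I_n)$, then $\eta\ge\xi(e)$ holds with probability at least $1-\varepsilon$ for*

$$\eta=\sigma\Big(\sqrt{2k}+\sqrt{2\log\big(\tbinom d{2k}/\varepsilon\big)}\Big).$$

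For fixed $\varepsilon$, this replaces $\|e\|_2\approx\sigma\sqrt n$ in (1.3) by $O(\sigma\sqrt{k\log(d/k)})$. For $A=\sqrt{2k}\,\alpha I$, the noise term has the minimax order for sparse normal means; see [2].

The slack $\eta^2$ also covers the generalized soft-min penalty $\tau_{k,\gamma}$, which satisfies $\tau_k\le\tau_{k,\gamma}\le\tau_k+\gamma^{-1}\log\binom dk$ [1, Lemma 3.1]. Hence Theorem 2.4 applies to minimizers of $\frac12\|Ax-y\|_2^2+\lambda\tau_{k,\gamma}(x)$ whenever $\gamma\ge\lambda\eta^{-2}\log\binom dk$.

## 3 Optimality of the guarantees

### 3.1 Lower bounds

For $K>\sqrt{2k}$, define

$$N^*=\sup\frac{\|x-x'\|_1}{2\tau_k(x)}.$$

The supremum is over matrices of any size that satisfy (1.2) with $\lambda_b/\alpha=K$, and over pairs with $Ax=Ax'$ and $\tau_k(x)=\tau_k(x')>0$.

For such a pair, take $x_0=x$ and $e=0$. Then $\hat x=x'$ has the same objective values as $x_0$, for every $\lambda$. So the coefficient $2N$ in (1.4) cannot be replaced by a number below $2N^*$. Furthermore, any decoder errs by at least $\|x-x'\|_1/2$ on one of the two vectors. So no decoder can guarantee a coefficient below $N^*$ for all such matrices.

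**Theorem 3.1.** *For all $k\ge1$ and $K>\sqrt{2k}$, we have $N/6\le N^*\le N$. Moreover:*

1. *If $K^2\ge2k(2k+1)$, then $N^*\ge N-1$.*
2. *In all cases $N^*\ge\psi\big(\min\{1,(2k+8K)/K^2\}\big)$. Consequently, $N^*/N\to1$ whenever $K/k\to0$.*

The noise coefficient in (1.4) is exact for every matrix, when $\alpha$ is its best constant. To see this, write a $2k$-sparse $h\ne0$ with $\|Ah\|_2=\alpha\|h\|_1$ as a difference $\hat x-x_0$ of $k$-sparse vectors, and take $e=Ah/2$.

### 3.2 Comparison with best subset selection

**Theorem 3.2.** *For every $k\ge1$ and $\delta\in(0,1)$, there are a matrix with unit columns and $\delta_{2k}\le\delta$, and a vector $x_0$ with $\tau_k(x_0)=1$, such that for $y=Ax_0$ the unique solution $\hat x$ of (P0) satisfies*

$$\|\hat x-x_0\|_1=1+\delta\sqrt k .$$

This $\hat x$ meets the success criterion of [1] for every $\lambda$. By [1, Theorems 2.1 and 2.2], it also minimizes both objectives when $\lambda$ is large. So the factor $\sqrt k$ cannot be removed under that criterion, or for large $\lambda$. On the same instance, minimizing $F^1_{\lambda_*}$ and projecting gives a $k$-sparse vector with error at most $8/(1-\delta)$.

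### 3.3 The optimal constant in the Euclidean norm

When $K=o(k)$, Theorem 3.1 leaves a factor 2 between our $\ell_1$ guarantee and the lower bound for arbitrary decoders. In the Euclidean norm we can close the corresponding gap. Under (2.8), with $\alpha^2=(1-\delta)/(2k)$, define

$$C_k=\sqrt{\frac{2k\delta}{2k-1}}\ \psi\Big(\frac{(2k-1)(1-\delta)}{2k}\Big),\qquad C_\infty=\lim_{k\to\infty}C_k=\frac{\sqrt\delta}{1-\sqrt\delta},$$

and consider the rescaled trimmed-lasso objective

$$G(x)=\frac{F^1_{\alpha C_k}(x)}{\sqrt{1-\delta}}=\frac{\|Ax-y\|_2}{\sqrt{1-\delta}}+\frac{C_k}{\sqrt{2k}}\tau_k(x).$$

**Theorem 3.3.** *Let $\delta\in(0,1)$.*

1. *Under (2.8), $\|x-x'\|_2\le G(x)+G(x')$ for all $x,x'$. In particular, $G(\hat x)\le G(x_0)$ implies $\|\hat x-x_0\|_2\le2G(x_0)$.*
2. *Under (2.8), the closed Euclidean balls with centers $x\in\mathbb R^d$ and radii $\sqrt2\,G(x)$ have a common point $x^\circ$. Any such point satisfies*

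$$\|x^\circ-x_0\|_2\le\sqrt{\frac2{1-\delta}}\,\|e\|_2+C_k\frac{\tau_k(x_0)}{\sqrt k}.$$

3. *For every $0<C<C_\infty$ and all large $k$, there is a matrix satisfying (2.8) for which no decoder $\Delta$ obeys $\|\Delta(Ax)-x\|_2\le C\tau_k(x)/\sqrt k$ for all $x$.*

Thus $C_\infty$ is the exact limit of the best worst-case constant over all decoders.

**Summary.** Under (1.2), the worst-case coefficient of $\tau_k(x_0)$ has order $\min\{K,K^2/k\}$, and the trimmed lasso attains it. Like those of [1], our guarantees assume successful optimization. We do not claim a polynomial-time algorithm for $\hat x$ or $x^\circ$. The exact $\ell_1$ constant for arbitrary decoders remains open, as does the exact value of $N^*$ when $K$ is proportional to $k$ and below $2k$.

## Appendix A. Proofs

Throughout, $s=2k$.

### A.1 Unbiased sparsification

We write an arbitrary vector as the mean of a random $s$-sparse vector with small variance. Keeping the largest entries and sampling the others, as in [17], would give the right order. To obtain the sharp constant, we delete some of the large entries at random, in the manner of Tillé's elimination procedure [15], and fill the freed positions by Maurey sampling from the tail. Sharp covariance bounds in terms of the support size, rather than the tail mass, appear in [16].

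Let $Q$ be a symmetric matrix and write $Q[z]=z^TQz$. In this subsection we assume that $Q_{ii}\le q$ for all $i$, and that $Q[z]\ge0$ for all $s$-sparse $z$. All random vectors below take finitely many values.

**Lemma A.1.** *Let $1\le r\le s-1$ and let $v$ be $(r+1)$-sparse. There is a random $r$-sparse vector $v'$ with*

$$\mathbb Ev'=v,\qquad\|v'\|_1=\|v\|_1,\qquad\mathbb E\,Q[v'-v]\le q\|v\|_1^2/r^2 .$$

*Proof.* If $v$ is $r$-sparse, take $v'=v$. Otherwise its support $T$ has size $r+1\ge2$. By continuity, there is $\theta>0$ such that the numbers $\pi_i=\max\{0,1-|v_i|/\theta\}$, $i\in T$, sum to 1. Draw $I$ from $\pi$, and set

$$g=\theta\operatorname{sign}(v_I)\,b_I,\qquad v'=v+\mathbb Eg-g .$$

Clearly $\mathbb Ev'=v$. On $T$, the vector $v+\mathbb Eg$ has entries $\operatorname{sign}(v_i)\max\{|v_i|,\theta\}$, and its $\ell_1$ norm is $\|v\|_1+\theta$. Since $|v_I|<\theta$, subtracting $g$ cancels entry $I$. So $v'$ has $r$ nonzero entries, each of magnitude at least $\theta$, and $\|v'\|_1=\|v\|_1$. Hence $\theta\le\|v\|_1/r$. Finally, $\mathbb Eg$ is $s$-sparse, so

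$$\mathbb E\,Q[v'-v]=\mathbb E\,Q[g]-Q[\mathbb Eg]\le q\theta^2.\qquad\square$$

**Lemma A.2.** *Let $h\in\mathbb R^d$, $L=\|h\|_1$ and $t=\tau_s(h)$. There is a random $s$-sparse vector $z$ with $\mathbb Ez=h$ and*

$$\mathbb E\,Q[z-h]\le\frac{\kappa q}{s-1}\,t(2L-t),$$

*where $\kappa=1$ if $Q$ is positive semidefinite, and $\kappa=s/(s-1)$ otherwise.*

*Proof.* If $t=0$, take $z=h$. Otherwise put $H=L-t>0$ and $c=(s-1)t/L\in(0,s-1)$. We use three independent random objects.

- An integer $Y\in\{\lfloor c\rfloor,\lceil c\rceil\}$ with $\mathbb EY=c$. Then $Y\le s-1$ and $\operatorname{Var}Y\le c-\lfloor c\rfloor\le c$.
- A martingale $v^0=\Pi_s(h),v^1,\dots,v^{s-1}$, where $v^j$ is obtained from $v^{j-1}$ by Lemma A.1 with $r=s-j$. Each $v^j$ is $(s-j)$-sparse and has $\ell_1$ norm $H$.
- Independent vectors $g_1,\dots,g_s$, each equal to $\operatorname{sign}(w_i)b_i$ with probability $|w_i|/t$, where $w=h-\Pi_s(h)$. Their mean is $\mu=w/t$.

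Set

$$z=v^Y+\frac tc\sum_{l=1}^Yg_l .$$

Then $z$ is $s$-sparse and $\mathbb Ez=h$. Conditionally on $Y$ and the $g_l$, the vector $v^Y-v^0$ has mean zero. Therefore

$$\mathbb E\,Q[z-h]=\mathbb E\,Q[v^Y-v^0]+\frac{t^2}{c^2}\,\mathbb E\,Q\Big[\sum_{l\le Y}g_l-c\mu\Big]. \tag{A.1}$$

Cross terms between martingale increments have mean zero. So the first term of (A.1) is at most

$$qH^2\,\mathbb E\sum_{j=1}^Y\frac1{(s-j)^2}=qH^2\int_0^c\frac{dx}{(s-\lceil x\rceil)^2}\le qH^2\int_0^c\frac{dx}{(s-1-x)^2}=\frac{qHt}{s-1}.$$

For the second term, the covariance formula for a random sum gives

$$\mathbb E\,Q\Big[\sum_{l\le Y}g_l-c\mu\Big]=c\,\mathbb E\,Q[g_1]-(c-\operatorname{Var}Y)\,Q[\mu]. \tag{A.2}$$

If $Q$ is positive semidefinite, this is at most $cq$. In general, $g_1+\dots+g_s$ is $s$-sparse, so

$$0\le\mathbb E\,Q[g_1+\dots+g_s]\le sq+s(s-1)Q[\mu].$$

Thus $Q[\mu]\ge-q/(s-1)$, and in both cases (A.2) is at most $\kappa cq$. The second term of (A.1) is then at most $\kappa qt^2/c=\kappa qLt/(s-1)$. Adding the two bounds and using $H+L=2L-t$ completes the proof. $\square$

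### A.2 Theory for the trimmed lasso

Write $u=(s-1)/K^2\in(0,1)$. The roots of $uX^2-2X+1$ are $\psi=\psi(u)$ and $\psi_-=(1-\sqrt{1-u})/u\le\psi$.

*Proof of Theorem 2.1.* Let $L=\|h\|_1$ and $t=\tau_s(h)$. Take $z$ from Lemma A.2 with $Q=A^TA$ and $q=\lambda_b^2$, and define $X\ge0$ by $\alpha^2X^2=\mathbb E\|Az\|_2^2$. Since $\lambda_b^2/(s-1)=\alpha^2/u$,

$$\alpha^2X^2\le\|Ah\|_2^2+\frac{\alpha^2}u\,t(2L-t). \tag{A.3}$$

For any seminorm $\nu$ as in the statement, Jensen's inequality gives

$$\nu(h)\le\mathbb E\,\nu(z)\le\mathbb E\|Az\|_2\le\alpha X.$$

The choice $\nu=\alpha\|\cdot\|_1$ shows that $L\le X$. Together with (A.3) and $t(2L-t)=L^2-\|\Pi_s(h)\|_1^2$, this proves (2.2).

Replacing $L$ by $X$ on the right of (A.3) gives

$$\alpha^2(X-\psi t)(X-\psi_-t)\le\|Ah\|_2^2 .$$

If $X>\psi t$, the left side is at least $\alpha^2(X-\psi t)^2$. So in all cases

$$\nu(h)\le\alpha X\le\|Ah\|_2+\alpha\psi t. \tag{A.4}$$

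The triangle inequality gives a second bound,

$$\nu(h)\le\|A\Pi_s(h)\|_2+t\max_i\nu(b_i)\le\|Ah\|_2+\big(\lambda_b+\max_i\nu(b_i)\big)t .$$

Here the coefficient of $t$ equals $\alpha(1+K)$ for $\nu=\alpha\|\cdot\|_1$, and is at most $2\lambda_b$ in general. Taking the better of the two bounds proves (2.3) and (2.4). $\square$

*Proof of Theorem 2.2.* Let $h=\hat x-x_0$. Let $\hat S$ and $S$ be the index sets of size $k$ kept by $\Pi_k$ for $\hat x$ and $x_0$, and let $T=S\cup\hat S$. Then

$$\tau_s(h)\le\|h_{T^c}\|_1\le\|\hat x_{T^c}\|_1+\|(x_0)_{T^c}\|_1\le\tau_k(\hat x)+\tau_k(x_0). \tag{A.5}$$

By (2.3), $\alpha\|h_T\|_1\le\|Ah\|_2+(\lambda_*-\alpha)\|h_{T^c}\|_1$. Also,

$$\Pi_k(\hat x)-x_0=h_T-\hat x_{S\setminus\hat S}-(x_0)_{T^c},\qquad\|\hat x_{S\setminus\hat S}\|_1+\|\hat x_{T^c}\|_1=\tau_k(\hat x).$$

Since $\lambda_*\ge\alpha$, these facts combine to give

$$\alpha\|\Pi_k(\hat x)-x_0\|_1\le\|Ah\|_2+\max\{\alpha,\lambda_*-\alpha\}\,\tau_k(\hat x)+\lambda_*\tau_k(x_0). \tag{A.6}$$

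By (2.3), (A.5) and (A.6),

$$\alpha\operatorname{Err}(\hat x)\le\|Ah\|_2+\lambda_*\big(\tau_k(\hat x)+\tau_k(x_0)\big). \tag{A.7}$$

Put $r=\|A\hat x-y\|_2$. Then $\|Ah\|_2\le r+\|e\|_2$, and (2.5) follows.

For part 1, we have $r\le\sqrt{2F_\lambda(x_0)}=\sqrt{\|e\|_2^2+2\lambda\tau_k(x_0)}$ and

$$F^1_{\lambda_*}(\hat x)=\frac{F_\lambda(\hat x)}\eta+r-\frac{r^2}{2\eta}\le\frac{\|e\|_2^2}{2\eta}+\lambda_*\tau_k(x_0)+\min\Big\{\frac\eta2,r\Big\}.$$

For part 2, we have

$$F^1_{\lambda_*}(\hat x)\le\max\{1,\lambda_*/\lambda\}\big(\|e\|_2+\lambda\tau_k(x_0)\big).$$

Inserting these bounds in (2.5) gives (2.6) and (2.7). $\square$

*Remark.* Inequality (A.6) contains (1.3). Let $B=\|e\|_2+\lambda_b\tau_k(x_0)$. The criterion of [1] gives $F_\lambda(\hat x)\le B^2/2$, so $r\le B$ and $\tau_k(\hat x)\le B^2/(2\lambda)$. Now use $\lambda_*\le\lambda_b+\alpha$ and $\alpha\le\lambda_b$ in (A.6).

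*Proof of Theorem 2.3.* Let $p$ be the smallest $j\le J$ with $\beta_j\le\alpha$, and let $p=J$ if there is none. Since $\beta_0\ge\alpha$, we have $\beta_p\ge\alpha/2$.

We first check that $\lambda_*\le\lambda_p\le4\lambda_*$. If $\beta_p\le\alpha$, then $\lambda_p\ge2\alpha/u\ge\alpha\psi$. Otherwise $\lambda_p=\lambda_J\ge2\lambda_b\ge\alpha(1+K)$. In the other direction, $\beta_p\ge\alpha/2$ gives $\lambda_p\le4\alpha/u\le4\alpha\psi$. Also $\lambda_p\le\lambda_J\le4\lambda_b$, because $\lambda_0\le2\sqrt2\lambda_b$ and the grid doubles.

Any vector can play the role of $x_0$ in (2.5), with $e$ defined accordingly. If $p<l\le J$, then $\beta_l\le\alpha$, and so

$$\|\hat x_p-\hat x_l\|_1\le\frac{F^1_{\lambda_*}(\hat x_p)+F^1_{\lambda_*}(\hat x_l)}\alpha\le\frac{2v_l}{\beta_l}.$$

Thus $p$ satisfies (2.9), and $\hat\jmath\le p$. It follows that $\|\hat x_{\hat\jmath}-\hat x_p\|_1\le2v_p/\beta_p\le4v_p/\alpha$. Applying (2.5) to $\hat x_p$ and $x_0$ now gives

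$$\alpha\|\hat x_{\hat\jmath}-x_0\|_1\le5v_p+\|e\|_2+\lambda_*\tau_k(x_0).$$

Finally, $v_p\le F^1_{\lambda_p}(x_0)\le\|e\|_2+4\lambda_*\tau_k(x_0)$. $\square$

*Proof of Theorem 2.4.* Let $h=\hat x-x_0$, $\rho=\|Ah\|_2$ and $t=\tau_k(\hat x)+\tau_k(x_0)$. The seminorm $\nu(z)=|\langle e,Az\rangle|/\eta$ is at most $\|Az\|_2$ on $s$-sparse vectors. So (2.4) and (A.5) give

$$\langle e,Ah\rangle\le\eta\rho+2\eta\lambda_*t .$$

The hypothesis on $\hat x$ reads

$$\tfrac12\rho^2-\langle e,Ah\rangle+4\eta\lambda_*\big(t-2\tau_k(x_0)\big)\le\eta^2 .$$

Combine the two inequalities, divide by $2\eta$ and add $\rho$ to obtain

$$\rho+\lambda_*t\le4\lambda_*\tau_k(x_0)+\frac\eta2+\frac{3\rho}2-\frac{\rho^2}{4\eta}\le4\lambda_*\tau_k(x_0)+\frac{11\eta}4 .$$

The error bound follows from (A.7).

For Gaussian noise, $\|P_Se\|_2$ is a 1-Lipschitz function of $e$ with mean at most $\sigma\sqrt{2k}$. It therefore exceeds $\sigma(\sqrt{2k}+\sqrt{2\ell})$ with probability at most $\exp(-\ell)$. A union bound over $S$ completes the proof. $\square$

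### A.3 Optimality of the guarantees

*Proof of Theorem 3.1.* The bound $N^*\le N$ follows from (A.7). For the lower bounds we take $\lambda_b=1$ and construct two matrices with columns of norm at most 1 that satisfy

$$\|Az\|_2^2\ge\frac s{K^2}\|z\|_2^2\quad\text{for all $s$-sparse }z. \tag{A.8}$$

By the Cauchy–Schwarz inequality, this implies (1.2) with $\alpha=1/K$.

*First construction.* As in the standard RIP counterexamples (see [5]), we project out a single vector. Let $\omega=s^2/(K^2-s)$ and $j=\lceil\omega\rceil$. Let $h\in\mathbb R^{s+j}$ have $s$ entries equal to 1, followed by $j$ entries equal to $\sqrt{\omega/j}\le1$. Set $A=I-hh^T/(s+\omega)$.

This is an orthogonal projection, so its columns have norm at most 1. For $s$-sparse $z$ we have $\langle h,z\rangle^2\le s\|z\|_2^2$. Since $\omega/(s+\omega)=s/K^2$, (A.8) holds.

Split the first $s$ indices into two sets $S,S'$ of size $k$, and let $w=h-h_S-h_{S'}$. Put $x=h_S+w/2$ and $x'=-h_{S'}-w/2$. Then $x-x'=h\in\ker A$ and $\tau_k(x)=\tau_k(x')=\sqrt{\omega j}/2$. Hence

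$$N^*\ge1+\frac s{\sqrt{\omega j}}\ge1 .$$

If $K^2\ge s(s+1)$, then $j=1$ and $N^*\ge1+\sqrt{K^2-s}\ge K$. Since $N\le1+K$, this proves part 1 and gives $N^*\ge N/2$. Otherwise $\omega>1$ and $j\le2\omega$, so $N^*\ge K^2/(\sqrt2s)$. As $N\le2K^2/(s-1)\le4K^2/s$, we get $N^*\ge N/6$.

*Second construction.* Since $N^*\ge1=\psi(1)$, we may assume that $2k+8K<K^2$. Define $\zeta\in(0,1)$ by

$$1-\zeta^2=\frac{2k+8K}{K^2}.$$

Fix integers $M\ge2$ and $m\ge2kK$. Divide $d=M(k+m)$ coordinates into $M$ blocks, each with a head of size $k$ and a tail of size $m$. For $z\in\mathbb R^d$, let $U_j$ and $W_j$ be the sums of its entries over the head and the tail of block $j$. Put $Z_j=U_j+W_j$ and $D_j=U_j-\zeta Z_j$, and define

$$\Phi(z)=\|z\|_2^2-\frac1k\sum_jU_j^2-\frac1m\sum_jW_j^2+\frac{1+K}k\sum_jD_j^2+\frac1k\Big(\sum_jZ_j\Big)^2 .$$

The first three terms have a nonnegative sum by the Cauchy–Schwarz inequality, so $\Phi$ is positive semidefinite. Also $\Phi(b_i)\le1+(K+2)/k\le1+3K/k$. Choose $A$ with

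$$\|Az\|_2^2=\frac{\Phi(z)}{1+3K/k}.$$

Its columns have norm at most 1.

Let $z$ be $s$-sparse, so that $\|z\|_1^2\le2k\|z\|_2^2$. We use three estimates:

$$U_j^2\le\Big(1+\frac1K\Big)\zeta^2Z_j^2+(1+K)D_j^2,\qquad\frac1m\sum_jW_j^2\le\frac{\|z\|_2^2}K,$$

$$\sum_jZ_j^2\le\frac12\Big(\sum_j|Z_j|\Big)^2+\frac12\Big(\sum_jZ_j\Big)^2\le k\|z\|_2^2+\frac12\Big(\sum_jZ_j\Big)^2 .$$

The last line uses $|Z_iZ_j|+Z_iZ_j\ge0$. Since $(1+1/K)\zeta^2\le2$, these estimates give

$$\Phi(z)\ge\Big(1-\zeta^2-\frac2K\Big)\|z\|_2^2=\frac{2k}{K^2}\Big(1+\frac{3K}k\Big)\|z\|_2^2 ,$$

which is (A.8).

Let $x^j$ equal $\zeta/k$ on the head of block $j$, $(1-\zeta)/m$ on its tail, and zero elsewhere. Then $\Phi(x^i-x^j)=0$, so all the vectors $Ax^j$ coincide. The values $\tau_k(x^j)$ are equal and lie in $(0,1-\zeta]$, and $\|x^1-x^2\|_1=2$. Thus

$$N^*\ge\frac1{1-\zeta}=\psi\Big(\frac{2k+8K}{K^2}\Big).$$

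Finally, suppose that $K/k\to0$. Then $k\to\infty$, because $K>\sqrt{2k}$. With $u'=\min\{1,(2k+8K)/K^2\}$, we have

$$1\le\frac{u'}u\le\frac{2k+8K}{2k-1}\to1 .$$

The function $1+\sqrt{1-u}$ is uniformly continuous on $[0,1]$, so $\psi(u')/\psi(u)\to1$. Hence $N^*/N\to1$. $\square$

*Proof of Theorem 3.2.* Let $v=(b_1+\dots+b_k)/\sqrt k$, and choose $A$ with

$$A^TA=I+\delta\,(vb_{k+1}^T+b_{k+1}v^T).$$

This Gram matrix has unit diagonal and eigenvalues in $[1-\delta,1+\delta]$. Take

$$x_0=\frac2{\sqrt{1-\delta}}(b_1+\dots+b_k)+b_{k+1}.$$

A vector that vanishes at one of the first $k$ coordinates has residual at least 2. The least-squares fit on these coordinates is $\hat x=\Pi_k(x_0)+\delta v$, with residual $\sqrt{1-\delta^2}$. So $\hat x$ is the unique solution of (P0), and $\|\hat x-x_0\|_1=1+\delta\sqrt k$. $\square$

*Proof of Theorem 3.3.* Here $u=(s-1)\alpha^2\le1-\delta$. Put $\delta'=\delta s/(s-1)$, so that $C_k=\sqrt{\delta'}\,\psi$.

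*Part 1.* For $h\in\mathbb R^d$, let $L=\|h\|_1$, $t=\tau_s(h)$ and $\rho=\|Ah\|_2$. Apply Lemma A.2 with $Q=A^TA-(1-\delta)I$ and $q=\delta$. Since $0\le\mathbb E\,Q[z]=Q[h]+\mathbb E\,Q[z-h]$,

$$(1-\delta)\|h\|_2^2\le\rho^2+\frac{\delta'\alpha^2}u\,t(2L-t).$$

By (A.4), $L\le\rho/\alpha+\psi t$. Using also $2\psi-1=u\psi^2$, we obtain

$$(1-\delta)\|h\|_2^2\le\rho^2+\frac{2\delta'}u\,\alpha\rho t+\alpha^2C_k^2t^2 .$$

Now $\sqrt{\delta'}\le\sqrt{2\delta}\le1+\sqrt\delta\le1+\sqrt{1-u}=u\psi$, so $\delta'/u\le C_k$. Therefore

$$\sqrt{1-\delta}\,\|h\|_2\le\|Ah\|_2+\alpha C_k\tau_s(h).$$

Taking $h=x-x'$, and using the triangle inequality and (A.5), proves part 1.

*Part 2.* We use the classical Jung-type property of Euclidean balls (see [9]), and include its proof. By compactness, it suffices to treat finitely many centers $x^i$. Put $r_i=G(x^i)$. Let $c$ minimize $\max_i\big(\|c-x^i\|_2^2-2r_i^2\big)$, with optimal value $V$. By the optimality condition, $c=\sum_ip_ix^i$ for a probability vector $p$ supported on the indices that attain the maximum. Hence

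$$V=\sum_ip_i\|c-x^i\|_2^2-2\sum_ip_ir_i^2=\frac12\sum_{i,j}p_ip_j\Big(\|x^i-x^j\|_2^2-2r_i^2-2r_j^2\Big).$$

By part 1, $\|x^i-x^j\|_2^2\le(r_i+r_j)^2\le2r_i^2+2r_j^2$, so $V\le0$. Thus the balls have a common point. The error bound says that this point lies in the ball centered at $x_0$.

*Part 3.* Use the second construction in the proof of Theorem 3.1, with $K^2=2k/(1-\delta)$. It is available for large $k$, with $\zeta^2=\delta-8/K\to\delta$, and (A.8) gives (2.8). The vectors $x^1,\dots,x^M$ have the same measurements. They are orthogonal and have a common norm of at least $\zeta/\sqrt k$. So every $c\in\mathbb R^d$ satisfies

$$\max_j\|c-x^j\|_2^2\ge\frac1M\sum_j\|c-x^j\|_2^2\ge\Big(1-\frac1M\Big)\frac{\zeta^2}k .$$

Since $\tau_k(x^j)\le1-\zeta$, the constant of any decoder is at least $\sqrt{1-1/M}\,\zeta/(1-\zeta)$. This exceeds $C$ once $M$ and $k$ are large. $\square$
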